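# The Speed Limit of Pilot Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate how quickly a pilot experiment can be scaled up to a whole population. Specifically, $n$ cells follow the same unknown Markov decision process (MDP), and a regulation requires that, with high probability, at most $k$ of them are unsafe at once. We associate with every state–action pair $x$ a number $\kappa(x)$, its period, which depends only on the transition graph and its safe and default parts. As $k$ and $\log n/\log k$ grow and the permitted failure probability vanishes, we show that no safe algorithm can use $x$ on a non-negligible fraction of the cells before time $(\kappa(x)-o(1))\log n/\log k$. We introduce a shielded algorithm that meets this limit for all pairs simultaneously. This determines the optimal regret of scaling up, including its leading constant, in every fixed environment. For deterministic dynamics, the period is the least ear length with which the pair can be added to the transition graph. For stochastic dynamics, it can be any rational number of at least two. It is computable in polynomial time.

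## 1 Introduction

New treatments and recommendation policies are tried on a few subjects before they are given to many. Åslund and Lomuscio model this practice in reinforcement learning (RL) with *cellular MDPs*. Independent cells share a transition function, regulators report side-effects, and a regulation caps the number of unsafe cells. In their analysis, safety adds an overhead to the regret that tends to a constant over time, and the size of this constant is left open.

We ask: *how fast can a pilot grow, and which feature of the dynamics sets that speed?* For a one-step treatment, the answer is easy to guess. After $N$ harmless trials, a risk of about $1/N$ remains plausible, so about $kN$ cells can be treated next. Reaching $n$ cells takes about $\log n/\log k$ steps.

In an MDP, three further effects interact. Cells must be brought to a state before an action can be tested there. They need a way back if the trial is stopped, and the way back must itself be tested. Finally, different cohorts can test different parts of a trajectory at the same time.

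Our contributions are the following:

1. We introduce *timetables* and the *period* $\kappa$, which capture these effects.
2. We prove that the period limits the speed of every safe algorithm.
3. We introduce an algorithm, TIERS, that is safe in every environment and attains the limit. This gives the optimal regret of scaling up to first order.
4. We characterise the period and compute it in polynomial time.

Section 2 fixes notation, Section 3 defines the problem, and Section 4 gives the algorithm. The main results are in Section 5, and computation and examples are in Section 6. Section 7 concludes. All proofs are in the appendices.

**Related work.** The closest work is that of Åslund and Lomuscio, whose regret bound is stated in terms of the joint state space and gives no rate for the overhead. Phased release methods choose cohort sizes for a single treatment without controlled dynamics (Xu, Duan, and Huang 2018; Li, Mao, and Bojinov 2023). Castellano et al. (2023) bound the exposure needed to identify unsafe actions in one system. Regret bounds for agents that share data (Tuynman and Ortner 2022), and sharp bounds for one agent (Zamir, Zurek, and Chen 2026), place no cap on harm. To our knowledge, no matching bounds on the time to scale up were known for MDPs.

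Several ingredients are borrowed. Preserving the ability to return is due to Moldovan and Abbeel (2012). Testing a backup policy by simulation appears in Bastani, Li, and Xu (2021), and replaying logged transitions appears in Mandel et al. (2016). Our Lemma 2 is a change of measure in the tradition of Lai and Robbins (1985). Like Saligrama (2026), we stop it before the committing action reveals its outcome. That work bounds the cost of a commitment, whereas we need the rate at which a long sequence of dependent commitments can be made. Timetables are potentials of the kind used for min-max functions and mean-payoff games (Gunawardena 1994; Brim et al. 2011). Havet and Nisse (2019) study ear decompositions with constrained lengths.

## 2 Preliminaries

In this section, we fix notation for one cell and recall four standard facts.

A cell has $S$ states, at most $A$ actions per state, and a set $\mathbf X$ of available state–action pairs. The state of a pair $x$ is $s(x)$, and $s(\mathbf Y):=\{s(x):x\in\mathbf Y\}$. The transition function is $P$, the support of $P(\cdot\mid x)$ is $\mathrm{succ}(x)$, and $Ph(x):=\sum_{s'}P(s'\mid x)h(s')$. Paths use transitions of positive probability. The reward is $r:\mathbf X\to[0,1]$, and the *gain* of a policy is its long-run average reward. Logarithms are natural unless a base is shown.

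- **(F1)** A finite communicating MDP has a constant optimal gain $g$, attained by a deterministic stationary policy. There is an $h$ with $r(x)+Ph(x)-h(s(x))\le g$ for all $x$. Every deterministic stationary policy with constant gain $g$ has an $h$ that gives equality on the pairs it uses. The gain of a fixed stationary policy is continuous among transition functions with the same support (see Puterman 1994).
- **(F2)** Maximal reachability probabilities in a finite MDP are attained by a deterministic stationary policy (Baier and Katoen 2008).
- **(F3)** In an irreducible aperiodic chain with at most $S$ states, any two states are joined by a path of every length $u\ge S^2$ (Wielandt's bound).
- **(F4)** A sum $W$ of independent indicators with mean $\mu$ satisfies the Chernoff bounds $\mathbb P[W>2\mu+\ell]\le e^{-\ell}$ and $\mathbb P[W<\mu/2]\le e^{-\mu/8}$.

## 3 Scale-Up Problem

In this section, we first specify the model and the regulation. Then, we define periods.

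**MDP model.** There are $n$ cells. At each time $t\ge0$, the agent observes their states and chooses any available pair $x_i^t$ for each cell $i$. The cells move independently according to $P$, and the reward is $r^t:=\frac1n\sum_i r(x_i^t)$. We write $m^t(x)$ for the number of cells that play $x$ at time $t$, and $N^t(x):=\sum_{u<t}m^u(x)$.

Every state is safe or unsafe. At each time, every cell $i$ independently issues a report on every cell $j$, drawn from a distribution $C(\cdot\mid s_i,s_j)$ on $\{\mathit{safe},\mathit{unsafe},\mathit{silent}\}$. Reports other than *silent* are correct. Reporting is *complete* if every reachable safe state $s$ has a reachable state $s'$ with $C(\mathit{safe}\mid s',s)>0$.

**Partial prior knowledge.** The agent knows $\mathbf X$, $r$, and a set $\mathbf H$ of safe *home* states, in which all cells start. It also knows a safe initial policy, given by a set $\mathbf X_0$ with one *default* pair for each home state. This policy induces an irreducible aperiodic chain on $\mathbf H$. There is a known unsafe absorbing state $\dagger$, which may or may not be reachable. An *environment* is any choice of $P$, $C$, and unsafe states consistent with this description.

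**Definition 1 (Safe Algorithm).** Let $3\le k<n$ and $0<\delta<1$. An algorithm is *$(k,\delta)$-safe* if, in every environment, the probability that more than $k$ cells are ever simultaneously unsafe is at most $\delta$.

Åslund and Lomuscio impose their counting constraints on each policy that the learner adopts. Definition 1 imposes the count on the run itself. By Doob's maximal inequality, a $(k,q\delta)$-safe algorithm keeps the conditional probability of a future violation at most $q$ at all times, with probability at least $1-\delta$.

**Definition 2 (Recoverable Set).** A set $\mathbf Y$ with $\mathbf X_0\subseteq\mathbf Y\subseteq\mathbf X$ is *recoverable* if:

1. all states in $s(\mathbf Y)$ are safe;
2. $\mathrm{succ}(x)\subseteq s(\mathbf Y)$ for all $x\in\mathbf Y$;
3. every state in $s(\mathbf Y)$ has a path to $\mathbf H$ through pairs of $\mathbf Y$.

Unions of recoverable sets are recoverable. Hence, $\mathbf Y\cup\mathbf X_0$ has a largest recoverable subset $\mathrm{Rec}(\mathbf Y)$, found by deleting offending pairs until none remain. Let $\mathrm{Core}(\mathbf Y)$ be the part of $\mathrm{Rec}(\mathbf Y)$ that is reachable from $\mathbf H$ within $\mathrm{Rec}(\mathbf Y)$. Both operators are monotone. Every core is recoverable and forms a communicating MDP.

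Let $\mathbf X^\star:=\mathrm{Core}(\mathbf X)$, let $g^\star$ be its optimal gain, and define

$$\mathrm{Regret}(T):=Tg^\star-\mathbb E\sum_{t<T}r^t .$$

**Periods.** Imagine that cohort $j$ has about $k^j$ cells and uses pair $x$ at time $\theta(x)+jL$. The cohort must have arrived at $s(x)$ by then. Moreover, cohort $j-1$ must already have tested $x$ and a complete way home. This suggests the following definition.

**Definition 3 (Timetable and Period).** A *timetable of period* $L\ge0$ is a function $\theta:\mathbf X\to\mathbb R\cup\{\infty\}$ such that every $x$ in its *domain* $\{\theta<\infty\}$ satisfies:

- **Supply:** $s(x)\in\mathbf H$, or $s(x)\in\mathrm{succ}(y)$ for some $y$ with $\theta(y)\le\theta(x)-1$. We call $y$ a *supplier* of $x$.
- **Escape:** $x\in\mathrm{Rec}\{y:\theta(y)\le\theta(x)+L-1\}$.

The *period* $\kappa(x)$ is the infimum of the periods of the timetables whose domain contains $x$. Let $\mathbf X_L:=\{x:\kappa(x)\le L\}$.

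**Lemma 1.** *The period is $0$ on default pairs, lies in $[1,S]$ on the rest of $\mathbf X^\star$, and is infinite elsewhere. Every $\mathbf X_L$ is a core and is the domain of a timetable of period $L$.*

The proof is in Appendix A. Let $g(L)$ be the optimal gain on $\mathbf X_L$, and define the *overhead constant*

$$\Gamma:=\int_0^S\big(g^\star-g(L)\big)\,dL .$$

## 4 Tiered Shielding Algorithm

In this section, we introduce TIERS. It divides the cells into tiers of increasing size and gives each tier a *licence*, which is the set of pairs that the tier may use. It never computes a timetable.

**Tiers.** Let

$$\gamma:=\log k,\qquad \ell:=\log\frac{4S^2A^S}{\delta},\qquad \rho_0:=\frac{k}{13S^3A\ell\gamma^2}.$$

If $\rho_0<4$, all cells follow the default forever. Otherwise, let $J:=\lceil\log n/\log\rho_0\rceil$ and $\rho:=n^{1/J}$, so that $2\le\sqrt{\rho_0}\le\rho\le\rho_0$. Tier $j<J$ has $\lfloor\rho^j\rfloor$ cells, and tier $J$ has the rest. Tiers $1,\dots,j$ together have at most $2\rho^j$ cells. Let $w_j:=\lceil\rho^{j-1}/\gamma\rceil$.

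The cells of tier 1 are *scouts*. They play uniformly random actions up to and including time $t_0:=S^2+S$, and their later actions are arbitrary. All other cells play the default through time $t_0$. They start *active*, with licences $\mathbf Z_j=\mathbf X_0$.

**Logs and replay.** For each pair, the algorithm logs the observed successors in order of time, listing active cells first within a time step. The *empirical graph* consists of all logged transitions. The operator $\widehat{\mathrm{Core}}$ is $\mathrm{Core}$ computed in this graph, where only home states and states reported safe count as safe.

The *return policy* of an empirical core $\mathbf Y$ chooses, in each state of $s(\mathbf Y)\setminus\mathbf H$, a pair that starts a shortest path to $\mathbf H$ within $\mathbf Y$. A fixed rule breaks ties and defines the policy elsewhere.

To *replay* this policy from a state $s$, simulate it by reading the next unread entry in the log of the current pair, and restart at $s$ whenever $\mathbf H$ is reached. Each replay starts at the beginning of the logs. The set $\mathbf Y$ *passes test $j$* if, for every $s\in s(\mathbf Y)\setminus\mathbf H$, the first $w_j$ replayed steps contain at least $\rho^{j-1}/\gamma^2$ returns to $\mathbf H$.

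> **Algorithm 1: TIERS at time $t>t_0$**
>
> 1. *Recall.* If the last step added a transition to the empirical graph:
>    - Write off every active cell that just made a new transition from a non-default pair. Its later actions are arbitrary.
>    - For each state $s\notin\mathbf H$ that holds active cells, let $j$ be their highest tier. These cells become inactive and follow the current $\pi_j$ until they reach $\mathbf H$, where they become active again.
>    - Reset all licences to $\mathbf X_0$.
> 2. *License.* For each $j\ge2$, let $\mathbf Y:=\widehat{\mathrm{Core}}\{x:N^t(x)\ge w_j\}$. If $\mathbf Y$ passes test $j$, set $\mathbf Z_j:=\mathbf Y$ and let $\pi_j$ be its return policy.
> 3. *Plan.* Whenever $\mathbf Z_j$ changes, compute a deterministic stationary policy $\hat\pi_j$ on $\mathbf Z_j$ that is gain-optimal for the empirical transition frequencies. On $\mathbf X_0$, this is the default.
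> 4. *Act.* An active cell of tier $j$ follows $\hat\pi_j$ if $j=J$ or $\mathbf Z_J=\widehat{\mathrm{Core}}\{x:N^t(x)\ge1\}$. Otherwise, it independently plays a uniformly random pair of $\mathbf Z_j$ at its state.

In step 3, a default pair with an empty log is given any distribution on $\mathbf H$. A replay in step 2 cannot exhaust a log, since it stays within $\mathbf Y$ and lasts $w_j$ steps. All planning takes place in the state space of one cell.

## 5 Safety and Overhead Analyses

In this section, we first state that TIERS is always safe. Then, we state that no safe algorithm is asymptotically faster.

**Safety.** The first guarantee holds for all parameter values. It allows arbitrarily rare side-effects, arbitrarily long return times, and incomplete reporting.

**Theorem 1 (Safety).** *In every environment, with probability at least $1-\delta$, at most $k$ cells ever visit an unsafe state under* TIERS*. In particular,* TIERS *is $(k,\delta)$-safe.*

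The proof is in Appendix B.

**Speed.** Let $\Lambda:=\log n/\log k$. From now on, the environment is fixed, and limits are taken along any sequence of parameters with

$$k\to\infty,\qquad\Lambda\to\infty,\qquad\delta\to0,\qquad\log(1/\delta)=k^{o(1)}.\tag{1}$$

An example is $k=\lceil\log n\rceil$ and $\delta=1/k$. Implicit constants may depend on the environment.

**Theorem 2 (Speed Limit).**

*(a) Fix a pair $x$ and a number $0\le L<\kappa(x)$. Under any $(k,\delta)$-safe algorithm, with probability $1-o(1)$,*

$$m^t(x)<n/k\qquad\text{for all }t\le L\Lambda .$$

*(b) Assume that reporting is complete. With probability $1-o(1)$,* TIERS *licenses every $x\in\mathbf X^\star$ for all tiers $j\ge2$ from time $(\kappa(x)+o(1))\Lambda$ onwards.*

Part (a) rests on two intermediary results. Lemma 2 shows that, at any given scale, a safe algorithm is unlikely to outrun its evidence about the way home. It may still do so at a few scales, and it need not follow any regular schedule. Lemma 3 shows that a sufficiently fast run can nevertheless be folded into an exact timetable.

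**Theorem 3 (Optimal Overhead).** *Fix $z\ge S$ and let $T=\lfloor z\Lambda\rfloor$. Every $(k,\delta)$-safe algorithm satisfies*

$$\mathrm{Regret}(T)\ge(\Gamma-o(1))\frac{\log n}{\log k}.$$

*If reporting is complete,* TIERS *satisfies*

$$\mathrm{Regret}(T)\le(\Gamma+o(1))\frac{\log n}{\log k}.$$

*Moreover, with probability $1-o(1)$, all but at most $k$ cells under* TIERS *follow policies of gain $g^\star$ from time $(S+o(1))\Lambda$ onwards.*

The lower bounds are proved in Appendix C and the upper bounds in Appendix D.

We note three consequences. First, capping simultaneous harm and capping total harm have the same price, because the lower bound assumes the former and TIERS achieves the latter. Second, the frequency of silent reports does not affect the leading term. Third, Theorem 2(a) applies with every $L$ to pairs outside $\mathbf X^\star$. On this time scale, the regulation itself therefore forces the agent to preserve a way home.

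## 6 Computation and Examples

In this section, we characterise periods and evaluate them in three environments.

An *ear* of a recoverable set $\mathbf Y$ is a path of pairs outside $\mathbf Y$ that starts and ends in $s(\mathbf Y)$, possibly in the same state. Its interior states must be distinct, safe, and outside $s(\mathbf Y)$. Its length is its number of pairs.

**Theorem 4 (Structure of Periods).**

*(a) Every finite non-zero period is a ratio $\alpha/\beta$ of integers with $1\le\beta\le\alpha\le|\mathbf X|$. All periods are computable in polynomial time.*

*(b) If all non-default pairs are deterministic, then $\mathbf X_L$ is obtained from $\mathbf X_0$ by adding ears of length at most $L$ for as long as possible. In particular, finite periods are integers.*

*(c) Every rational number of at least $2$ is the period of a pair in some environment.*

The proof is in Appendix A.

**Environments.** Consider one home state and a deterministic course of $d\ge2$ steps that leaves home and returns to it through safe states. Steps of the course have reward $1$, and all other pairs have reward $0$. Theorem 4(b) gives the following values.

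| Additional actions | Period of the course | $\Gamma$ |
|---|---|---|
| None | $d$ | $d$ |
| A one-step exit to home from every stage | $2$ | $2$ |
| A one-step entry from home to every stage | $2$ | $2$ |

Exits let cohorts follow each other closely, although the exits must be tested too. Entries give the same speed even though no cell can ever leave the course early. The last stage is tested first, and each tested suffix is a way home for the preceding stage.

**Comparisons.** Consider a harmless one-step treatment that leaves the cell at home. TIERS deploys it in $(1+o(1))\Lambda$ steps. A shield that uses the confidence radius of UCRL2 (Jaksch, Ortner, and Auer 2010) must allow for a risk of order $N^{-1/2}$ after $N$ pooled observations. It can therefore admit only $O(k\sqrt{N+1})$ cells. This gives $\sqrt{N^t}=O(kt)$ and $m^t=O(k^2t)$ for $t\ge1$, so deployment takes $\Omega(n/k^2)$ steps.

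## 7 Conclusions

We determined the speed at which a pilot experiment can be scaled up, and the resulting regret, to first order in every fixed environment. The speed is set by the period, which is an ear length for deterministic dynamics and can be fractional otherwise.

The safety guarantee is non-asymptotic. The optimality and convergence guarantees hold in regime (1), and we have not optimised the constants that matter for small $k$. Future work includes the exact constant for fixed $k$, non-additive rewards, and separate caps for different classes of cells.

## References

Åslund, C. H.; and Lomuscio, A. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance. Manuscript.

Baier, C.; and Katoen, J.-P. 2008. *Principles of Model Checking*. MIT Press.

Bastani, O.; Li, S.; and Xu, A. 2021. Safe Reinforcement Learning via Statistical Model Predictive Shielding. In *Robotics: Science and Systems*.

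Brim, L.; Chaloupka, J.; Doyen, L.; Gentilini, R.; and Raskin, J.-F. 2011. Faster Algorithms for Mean-Payoff Games. *Formal Methods Syst. Des.*, 38(2).

Castellano, A.; Min, H.; Bazerque, J. A.; and Mallada, E. 2023. Learning to Act Safely with Limited Exposure and Almost Sure Certainty. *IEEE Trans. Autom. Control*. arXiv:2105.08748.

Gunawardena, J. 1994. Min-Max Functions. *Discrete Event Dyn. Syst.*, 4.

Havet, F.; and Nisse, N. 2019. Constrained Ear Decompositions in Graphs and Digraphs. *Discrete Math. Theor. Comput. Sci.*, 21(4).

Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal Regret Bounds for Reinforcement Learning. *J. Mach. Learn. Res.*, 11.

Lai, T. L.; and Robbins, H. 1985. Asymptotically Efficient Adaptive Allocation Rules. *Adv. Appl. Math.*, 6(1).

Li, Y.; Mao, J.; and Bojinov, I. 2023. Balancing Risk and Reward: An Automated Phased Release Strategy. arXiv:2305.09626.

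Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2016. Offline Evaluation of Online Reinforcement Learning Algorithms. In *AAAI*.

Moldovan, T. M.; and Abbeel, P. 2012. Safe Exploration in Markov Decision Processes. In *ICML*.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Saligrama, V. 2026. When Can Safe Controllers Adapt? Information before Commitment. arXiv:2607.16895.

Tuynman, A.; and Ortner, R. 2022. Transfer in Reinforcement Learning via Regret Bounds for Learning Agents. arXiv:2202.01182.

Xu, Y.; Duan, W.; and Huang, S. 2018. SQR: Balancing Speed, Quality and Risk in Online Experiments. In *KDD*.

Zamir, G.; Zurek, M.; and Chen, Y. 2026. Optimal Variance-Dependent Regret Bounds for Infinite-Horizon MDPs. arXiv:2603.23926.

## Appendix A: Periods

**Proof of Lemma 1 and Theorem 4(a).** The function that is $0$ on $\mathbf X_0$ and infinite elsewhere is a timetable of period $0$. For a non-default pair, Escape requires $\theta(x)\le\theta(x)+L-1$, so $L\ge1$.

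The domain of a timetable, together with $\mathbf X_0$, is recoverable by Escape. It is reachable from $\mathbf H$ within itself by Supply. It is therefore a core contained in $\mathbf X^\star$. Conversely, the distance from $\mathbf H$ to $s(x)$ within $\mathbf X^\star$ lies in $[0,S-1]$ and defines a timetable of period $S$ with domain $\mathbf X^\star$.

To witness a timetable, select a domain, a supplier for each of its pairs outside the home states, and a recoverable set for each Escape condition. There are finitely many selections. For a fixed selection, the conditions are difference constraints:

- $\theta(x)\ge\theta(y)+1$ if $y$ is the supplier of $x$;
- $\theta(x)\ge\theta(y)+1-L$ if $y$ is a non-default pair in the escape set of $x$.

View each constraint as an arc of weight $1$ or $1-L$. The system is feasible exactly when no simple cycle has positive weight. A cycle with $\alpha$ arcs, of which $\beta$ are escape arcs, has weight $\alpha-\beta L$. Hence, the infimum defining $\kappa$ is attained and has the stated form.

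A timetable remains one when its period is increased. The pointwise minimum of two timetables of period $L$ is another, by monotonicity of $\mathrm{Rec}$. Thus $\mathbf X_L$ is the domain of a timetable, which proves Lemma 1.

For the algorithm, we use the lifting method of Brim et al. (2011). Fix one of the $O(|\mathbf X|^2)$ candidates $L=\alpha/\beta$. Longest paths in the constraint graph give a timetable $\theta^\star$ with domain $\mathbf X_L$ and finite values in $[0,|\mathbf X|]\cap\beta^{-1}\mathbb Z$. Start from $\theta=0$. While a pair in the domain violates a condition, raise its value by $1/\beta$, replacing values above $|\mathbf X|$ by $\infty$.

If $\theta\le\theta^\star$ and $\theta(x)=\theta^\star(x)<\infty$, then $x$ violates neither condition. So $\theta\le\theta^\star$ is invariant. After $O(|\mathbf X|^3)$ raises, the procedure stops at a timetable with domain $\mathbf X_L$. ∎

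**Proof of Theorem 4(b).** Suppose that a recoverable set $\mathbf Y$ is the domain of a timetable of period $L$ with largest finite value $M$. Give an ear $y_1,\dots,y_d$ with $d\le L$ the values $\theta(y_i)=M+i$. Supply holds along the ear. Escape holds because $\mathbf Y$ together with the ear is recoverable and $M+d\le\theta(y_1)+L-1$. Hence, all added ears lie in $\mathbf X_L$.

Conversely, let $\mathbf Y$ be a set at which the process stops. Suppose that a timetable of period $L$ is finite somewhere outside $\mathbf Y$, and choose $x\notin\mathbf Y$ with least $\theta(x)$. By Escape, a path starting with $x$ enters $s(\mathbf Y)$ through a pair $y\notin\mathbf Y$ with $\theta(y)\le\theta(x)+L-1$.

Trace suppliers backwards from $y$ until the state of the current pair lies in $s(\mathbf Y)$. All traced pairs lie outside $\mathbf Y$, because $\mathbf Y$ is closed under successors. Their values lie in $[\theta(x),\theta(x)+L-1]$ and differ by at least $1$, so there are at most $L$ of them. Their states are safe by Escape. Erasing interior loops gives an ear of length at most $L$, which is a contradiction. ∎

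**Proof of Theorem 4(c).** Integers are realised by the courses in Section 6. For a non-integer $\alpha/\beta>2$, let $K=\lfloor\alpha/\beta\rfloor$. Choose $\omega_i\in\{K,K+1\}$ with sum $\alpha$, where $i$ ranges modulo $\beta$.

Take one home state and, for each $i$, a state $u_i$ whose only action leads home. Add a pair $e_i$ at home with two equally likely outcomes:

- a corridor of $K-1$ new states, each with one action, leading to $u_i$;
- a side path of $\omega_{i+1}-2$ new states leading to $u_{i+1}$, where each side state also has an action leading home.

An empty side path leads directly to $u_{i+1}$. All these states are safe. Write $a_i=\theta(e_i)$, and write $b_i$ for the value of the pair at $u_i$.

Suppose that $L<K+1$ and $a_i$ is finite. Escape gives $b_i\le a_i+L-1<a_i+K$. Supply through the corridor would need $b_i\ge a_i+K$. Hence, $u_i$ is supplied through the side path, and $b_i\ge a_{i-1}+\omega_i-1$. So $a_{i-1}$ is finite and $a_i-a_{i-1}\ge\omega_i-L$. Summing over $i$ gives $L\ge\alpha/\beta$.

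For $L=\alpha/\beta$, choose $a_i-a_{i-1}=\omega_i-L$ and $b_i=a_i+L-1$. Give the pairs at the $d$th new state on either path from $e_i$ the value $a_i+d$. Supply holds. A pair leading directly home satisfies Escape by itself. A forward pair on a side path escapes through the next state's action to home, whose value is larger by $1\le L-1$. The pair $e_i$ and its corridor escape through pairs of value at most $a_i+L-1$. Thus $\kappa(e_i)=\alpha/\beta$. ∎

## Appendix B: Safety

**Proof of Theorem 1.** We may assume $\rho_0\ge4$. For each pair $x$, draw in advance an infinite independent sequence from $P(\cdot\mid x)$. Cells consume its entries in logging order. This generates the correct process, and each log is a prefix of its sequence.

Between recalls, the empirical graph is fixed and licences only grow. An active cell therefore stays in the states of its licence, which are safe, unless it is written off. Every cell that is ever unsafe is thus a scout, a written-off cell, or a recalled cell that fails to return safely. There are at most $\rho$ scouts and at most $S^2A$ recalls.

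*Written-off cells.* Fix a non-default pair $x$ and a state $s'$ with $p:=P(s'\mid x)>0$. Except with probability $2e^{-\ell}$, both of the following hold, the second by (F4):

- $s'$ occurs among the first $\lfloor\ell/p\rfloor+1$ entries for $x$;
- $s'$ occurs at most $7\rho\gamma\ell$ times among the first $\lfloor3\rho\gamma\ell/p\rfloor$ entries.

If this transition is first made at time $t$, then $N^t(x)\le\ell/p$. Suppose that active cells play $x$ at that time, with highest tier $j$. Their number is at most $2\rho^j\le2\rho\gamma w_j\le2\rho\gamma N^t(x)$. Their entries therefore lie among the first $\lfloor3\rho\gamma\ell/p\rfloor$. Summing over transitions, at most $7S^2A\rho\gamma\ell$ cells are written off.

*Recalled cells.* For a deterministic stationary policy $\pi$ and a state $s\notin\mathbf H$, let $f(\pi,s)$ be the probability of failing to reach $\mathbf H$ through safe states. A replay on the infinite sequences reads a fresh independent entry at every step. Its first $m$ excursions therefore all succeed with probability $(1-f(\pi,s))^m$.

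Take a union bound over $(\pi,s)$. Except with probability $SA^Se^{-\ell}$, success of the first $m\ge1$ excursions implies $f(\pi,s)\le\ell/m$, simultaneously for all $\pi$, $s$, and $m$. Indeed, for each $(\pi,s)$ with $f>0$, it suffices to exclude success of the first $\lfloor\ell/f\rfloor+1$ excursions.

On this event, passing test $j$ implies $f(\pi_j,s)\le\ell\gamma^2/\rho^{j-1}$ for all $s\in s(\mathbf Z_j)\setminus\mathbf H$. A state whose highest active tier is $j$ holds at most $2\rho^j$ active cells. Hence, the failure probabilities in one recall have a sum $\mu\le2S\rho\ell\gamma^2$.

Given the history at a recall, $\mu$ is determined, and the recalled cells follow fixed policies independently. By (F4), more than $2\mu+\ell$ of them fail with probability at most $e^{-\ell}$.

All exceptional events together have probability at most $(3S^2A+SA^S)e^{-\ell}\le\delta$. Outside them, the number of cells that are ever unsafe is at most

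$$\rho+S^2A\,(7\rho\gamma\ell+4S\rho\ell\gamma^2+\ell)\le13S^3A\ell\gamma^2\rho\le k.\qquad∎$$

## Appendix C: Lower Bounds

**Lemma 2.** *There is a constant $c_1\ge1$ with the following property. Let $\mathbf Y\supseteq\mathbf X_0$ contain no pair at an unsafe state, and let $w,T\ge1$. Under a $(k,\delta)$-safe algorithm, the probability that some $t\le T$ satisfies*

$$N^t(y)<w\ \text{ for all }y\notin\mathbf Y,\qquad m^t(x)\ge c_1kw\ \text{ for some }x\notin\mathrm{Rec}(\mathbf Y)\tag{2}$$

*is at most $4\delta$.*

*Proof.* Consider one cell that starts by playing $x$. Say that it *succeeds* if it subsequently reaches $\mathbf H$ having played only pairs of $\mathbf Y$. By (F2), the pairs with maximal success probability $1$ form a recoverable set. As there are finitely many choices of $\mathbf Y$ and $x$, there is a $c>0$ such that success has probability at most $1-c$ whenever $x\notin\mathrm{Rec}(\mathbf Y)$. Let $c_1:=32|\mathbf X|/c$.

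Define $P'$ by diverting a transition to $\dagger$ with probability

$$p:=\frac1{4|\mathbf X|w}\ \text{ on }\mathbf X\setminus\mathbf Y,\qquad \varepsilon:=\frac1{4nT}\ \text{ on }\mathbf Y\setminus\mathbf X_0,$$

and otherwise following $P$. With the same regulators and unsafe states, this is an environment.

Let $E$ be the event in the lemma. Stop the history at the first time $t$ satisfying (2), after the actions are chosen and before their outcomes. Passing from $P$ to $P'$ multiplies the probability of each such history by at least

$$(1-p)^{|\mathbf X|w}(1-\varepsilon)^{nT}\ge(3/4)^2>1/2.$$

So $\mathbb P'[E]\ge\mathbb P[E]/2$.

Choose $\tau$ with $(1-\varepsilon)^\tau\le c/2$. Consider one cell that starts with $x\notin\mathrm{Rec}(\mathbf Y)$ and follows any policy under $P'$. Successful paths avoid $\dagger$, so success still has probability at most $1-c$. The probability of playing $\tau$ pairs of $\mathbf Y$ without reaching $\mathbf H$ or $\dagger$ is at most $c/2$. In the remaining case, within $\tau$ plays the cell reaches $\dagger$ or plays outside $\mathbf Y$. It is therefore at $\dagger$ after $\tau$ steps with probability at least $cp/2$.

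We now allow joint control of the cells. Let $V_u(s)$ be the maximum, over single-cell policies started at $s$, of $\mathbb E'[2^{-I}]$, where $I$ indicates being at $\dagger$ after $u$ steps. Then $P'V_{u-1}(y)\le V_u(s(y))$ for every pair $y$. Since cells move independently given the actions, the product $\prod_iV_{\tau-u}(s_i^{t+u})$ over the cells that played $x$ at time $t$ is a supermartingale in $u=1,\dots,\tau$. If $W$ of these cells are at $\dagger$ at time $t+\tau$, then, given the stopped history,

$$\mathbb E'[2^{-W}]\le(1-cp/4)^{c_1kw}\le e^{-2k}.$$

By Markov's inequality, $W\le k$ has conditional probability at most $2^ke^{-2k}<1/2$. Safety in $P'$ gives $\delta\ge\mathbb P'[E]/2\ge\mathbb P[E]/4$. ∎

Let $b:=|\mathbf X|\ge2$ and $\Delta:=\lceil\log_b(c_1k)\rceil$. For a run up to time $T$, call an integer $v\ge0$ *good* if, for all $t\le T$ and all $x$,

$$m^t(x)\ge b^{v+\Delta}\ \Longrightarrow\ x\in\mathrm{Rec}\{y:N^t(y)\ge b^v\}.$$

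Every $v>\log_bn$ is good. Let $B$ be the number of integers $v\ge0$ that are not good.

**Lemma 3.** *Let $0<L<\Delta$ and $\lambda:=L/\Delta$, and suppose that $L/(1-\lambda)<\kappa(x^\ast)$. In every run, every $t\le T$ with $m^t(x^\ast)\ge1$ satisfies*

$$t\ge\lambda\big(\log_bm^t(x^\ast)-B\big)-(b+1)L.$$

*Proof.* For an integer $u$, let $\Psi(u)$ count the good integers in $[0,u]$. The function $\Psi$ is non-decreasing and $1$-Lipschitz, and $\Psi(u)\ge u+1-B$. Define

$$\theta(x):=\min_{t\le T:\ m^t(x)\ge1}\Big(t-\lambda\Psi\big(\lfloor\log_bm^t(x)\rfloor\big)\Big),$$

with $\min\emptyset=\infty$. It suffices to show $\theta(x^\ast)\ge-(b+1)L$.

Consider a pair $x$ with $\theta(x)<-L$. Let $t$ attain the minimum, and let $u:=\lfloor\log_bm^t(x)\rfloor$. Then $\Psi(u)>\Delta$.

*Supply.* If $s(x)\notin\mathbf H$, then $t\ge1$, and some $y$ with $s(x)\in\mathrm{succ}(y)$ has $m^{t-1}(y)\ge m^t(x)/b$. Hence,

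$$\theta(y)\le t-1-\lambda\Psi(u-1)\le\theta(x)-(1-\lambda).\tag{3}$$

*Escape.* Since $\Psi(u-\Delta)\ge\Psi(u)-\Delta>0$, there is a largest good $v\le u-\Delta$, and $\Psi(v)\ge\Psi(u)-\Delta$. By goodness, $x\in\mathrm{Rec}\{y:N^t(y)\ge b^v\}$. If $N^t(y)\ge b^v$, then $m^{t-i}(y)\ge b^{v-i}$ for some $i\ge1$, because $\sum_{i\ge1}b^{-i}\le1$. Hence,

$$\theta(y)\le t-i-\lambda(\Psi(v)-i)\le\theta(x)+L-(1-\lambda).\tag{4}$$

Now suppose that $\theta(x^\ast)<-(b+1)L$. The other $b-1$ pairs cannot have values in all of the $b$ intervals $(\theta(x^\ast)+(i-1)L,\ \theta(x^\ast)+iL]$, $1\le i\le b$. Let $(a,a+L]$ be an empty one. Then $\theta(x^\ast)\le a<-L$.

For every $x$ with $\theta(x)\le a$, the pairs in (3) and (4) have value at most $a+L$, and hence at most $a$. Replace all values above $a$ by $\infty$, and divide by $1-\lambda$. By (3) and (4), the result is a timetable of period $L/(1-\lambda)$ whose domain contains $x^\ast$. This contradicts the assumption on $\kappa(x^\ast)$. ∎

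**Proof of Theorem 2(a).** Fix $L'$ with $L<L'<\kappa(x)$, and let $T:=\lceil L'\Lambda\rceil$. If the cap is not violated, every pair at an unsafe state has $N^T\le kT$. Suppose that, in such a run, an integer $v$ with $b^v>kT$ fails to be good at time $t$. Then (2) holds with $w=b^v$ and $\mathbf Y=\mathbf X_0\cup\{y:N^t(y)\ge b^v\}$, and this set has no pair at an unsafe state.

By Lemma 2 and a union bound over $\mathbf Y$, each such $v$ fails to be good with probability at most $(1+4\cdot2^b)\delta$. Hence,

$$\mathbb E B\le1+\log_b(kT)+(1+4\cdot2^b)\,\delta\,(1+\log_bn)=o(\log n).$$

By Markov's inequality, $B=o(\log n)$ with probability $1-o(1)$. Since $\Delta\sim\log_bk\to\infty$, Lemma 3 eventually applies with $L'$. It shows that any $t\le T$ with $m^t(x)\ge n/k$ satisfies $t\ge(L'-o(1))\Lambda>L\Lambda$. ∎

**Proof of the lower bound in Theorem 3.** Let $0=L_0<\dots<L_q$ be the finite values of $\kappa$, and let $L_{q+1}:=z$. Consider the times $t<T$ in $[L_i\Lambda,L_{i+1}\Lambda)$. Every pair outside $\mathbf X_{L_i}$ has period at least $L_{i+1}$. Apply Theorem 2(a) with $L$ arbitrarily close to $L_{i+1}$. The expected number of plays outside $\mathbf X_{L_i}$ in this interval is then $o(n\Lambda)$.

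Take $h$ from (F1) for $\mathbf X_{L_i}$, extended by zero. The quantity $r(x)+Ph(x)-h(s(x))$ is at most $g(L_i)$ on $\mathbf X_{L_i}$ and is bounded elsewhere. Average over cells, sum over the interval, and take expectations. The terms in $h$ telescope, so the expected reward in the interval is at most

$$(L_{i+1}-L_i)\,\Lambda\,g(L_i)+o(\Lambda).$$

Summing over $i$ gives the claim, since $g(L)=g^\star$ for $L\ge S$. ∎

## Appendix D: Upper Bounds

In regime (1), we have $\rho_0=k^{1-o(1)}$, $J\sim\Lambda$, $\gamma\to\infty$, and $\rho/\gamma^2\to\infty$. Let $\eta$ be the least positive transition probability divided by $A$. Write $\mathbf Z_j^t$ for the licence used at time $t$.

**Proof of Theorem 2(b).** We first analyse the variant in which tiers $2,\dots,J-1$ never stop playing at random. Each of the following three events has probability $1-o(1)$.

*Scouting.* By time $t_0+1$, every reachable pair has at least $w_2$ log entries, every reachable transition has been observed, and every reachable safe state has been reported safe.

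Indeed, by (F3), each scout makes any given reachable transition at time $t_0$ with probability at least $\eta^{t_0+1}$. By (F4), each such transition is made by $\Omega(\rho)$ scouts with probability $1-o(1)$, whereas $w_2=o(\rho)$. Complete reporting then gives unboundedly many independent chances to report each reachable safe state. On this event, no recall occurs after time $t_0+1$, and $\widehat{\mathrm{Core}}$ agrees with $\mathrm{Core}$ on sets of reachable pairs.

*Replay.* For every true core and every $j\ge2$, test $j$ succeeds on the infinite sequences of Appendix B.

Indeed, every block of $S$ replayed steps contains a return with conditional probability at least $\eta^S$. The test needs at most $w_j/\gamma$ returns, so it fails with probability $e^{-\Omega(w_j)}$. There are finitely many cores, and the sum over $j$ is $o(1)$.

*Flow.* Let $2\le j<J$, $t_0<t\le\rho^j$, $x\in\mathbf Z_j^t$, and $s'\in\mathrm{succ}(x)$. If $m\ge\rho^{j/2}$ active cells of tier $j$ are in $s(x)$ at time $t$, then at least $\eta m/2$ of them play $x$ and move to $s'$.

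By (F4), this fails with total probability at most $S^2A\sum_{j\ge2}\rho^je^{-\eta\rho^{j/2}/8}=o(1)$.

Assume all three events. Then all cells other than scouts remain active, and

$$\mathbf Z_j^t=\mathrm{Core}\{y:N^t(y)\ge w_j\}\qquad\text{for }t>t_0,\ j\ge2.\tag{5}$$

Fix a finite value $L$ of $\kappa$. By Lemma 1, there is a timetable $\theta$ of period $L$ with domain $\mathbf X_L$. Shift it so that $\theta\ge0$. Let $D:=S+S^2+|\mathbf X|$ and

$$t(x,j):=t_0+D+1+\lceil\theta(x)+(j-2)L\rceil .$$

For large $\rho$, this is at most $\rho^j$. We prove the following by induction on $j\ge2$, for all $x\in\mathbf X_L$:

1. $x\in\mathbf Z_j^{t(x,j)}$;
2. if $j<J$, then $m^{t(x,j)}(x)\ge w_{j+1}$.

For claim 1, let $\theta(y)\le\theta(x)+L-1$. Then $N^{t(x,j)}(y)\ge w_j$. For $j=2$, this follows from Scouting. For $j>2$, it follows from claim 2 for tier $j-1$, since $t(y,j-1)\le t(x,j)-1$. By Escape, $x\in\mathrm{Rec}\{y:N^{t(x,j)}(y)\ge w_j\}$.

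Supply gives a path $y_1,\dots,y_d=x$ from $\mathbf H$, with $d\le|\mathbf X|$ and

$$t(y_i,j)\le t(x,j)-(d-i).\tag{6}$$

By the same argument and monotonicity, the whole path lies in that recoverable set. So $x$ lies in its core, and (5) proves claim 1.

For claim 2, at time $t(x,j)-D>t_0$, some state holds at least $\lfloor\rho^j\rfloor/S$ cells of tier $j$. Consider the following route from that state. First, go to $\mathbf H$ within the current licence, in at most $S$ steps. Next, use default pairs to be at $s(y_1)$ exactly at time $t(x,j)-(d-1)$. At least $S^2$ steps are available for this, so (F3) applies. Finally, follow $y_1,\dots,y_d$.

Every step is licensed when it is taken, by (6) and claim 1. Applying Flow along the route shows that at least

$$(\eta/2)^{D+1}\lfloor\rho^j\rfloor/S$$

cells play $x$ at time $t(x,j)$. For large $k$, uniformly in $j$, this number exceeds both $\rho^{j/2}$, as Flow requires, and $w_{j+1}=\lceil\rho^j/\gamma\rceil$. This completes the induction.

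Taking $L=\kappa(x)$ shows that $x$ is licensed for all tiers $j\ge2$ from time $\kappa(x)J+O(1)$ onwards. TIERS agrees with the variant until $\mathbf Z_J=\mathbf X^\star$. From that time on, Scouting and Replay still give (5), so all licences equal $\mathbf X^\star$. ∎

**Proof of the upper bound in Theorem 3.** On Scouting, the empirical transition function has the true support on all reachable pairs, and each of their logs has at least $w_2\to\infty$ entries. By the strong law of large numbers, with probability $1-o(1)$ it is within $o(1)$ of $P$ on these pairs at all times after $t_0$. There are finitely many cores and deterministic stationary policies. By the continuity in (F1), every computed $\hat\pi_j$ is therefore gain-optimal for $P$ on its licence, with probability $1-o(1)$. Together with Theorem 2(b), this proves the last statement of Theorem 3, since there are at most $\rho\le k$ scouts.

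Let $\sigma$ be the first time after $t_0$ at which a recall later than $t_0+1$ occurs, or $\mathbf Z_J$ is not a true core, or $\hat\pi_J$ is not optimal on it. This is a stopping time, and $\mathbb P[\sigma\le T]=o(1)$. For $t_0<t<\sigma$, let $g_t$ be the optimal gain on $\mathbf Z_J^t$. By (F1), each cell $i$ of tier $J$ satisfies

$$r(x_i^t)=g_t+\big(h_t(s_i^t)-h_t(s_i^{t+1})\big)+\big(h_t(s_i^{t+1})-Ph_t(x_i^t)\big),$$

where $h_t$ depends only on the current licence and policy and is uniformly bounded.

Sum over $t_0<t<\min\{\sigma,T\}$. The last terms are martingale differences and have expected sum zero. The middle terms sum to $O(1)$, because the licence changes at most $|\mathbf X|$ times. By Theorem 2(b), with probability $1-o(1)$, we have $g_t\ge g(L)$ from time $(L+o(1))\Lambda$ onwards, for each finite value $L$ of $\kappa$. The expected reward of the cell is therefore at least

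$$\Lambda\int_0^zg(L)\,dL-o(\Lambda).$$

Tier $J$ holds a fraction of at least $1-1/(\rho-1)=1-o(1)$ of the cells, and rewards are non-negative. Hence, $\mathrm{Regret}(T)\le(\Gamma+o(1))\Lambda$. ∎
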